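# CONTROLLABILITY AND THE CONVERGENCE OF UNSTABLE MULTISTEP APPROXIMATIONS TO UNCONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamics of a smooth control problem are replaced by an irreducible $r$-step scheme $(\rho,\sigma)$ of order $b\ge1$, and the running cost is summed with equal weights. Convergence is studied in the discrete $L^2$ norm, with exact starting values, near a solution satisfying the second order sufficient condition. In this setting Dahlquist's root condition is neither necessary nor sufficient. A scheme converges for all fully actuated problems if and only if $\xi\rho'(\xi)=\sigma(\xi)$ at each root $\xi$ of $\rho$ on the unit circle; the roots outside the circle are unrestricted. Such a scheme also converges when a controllability index $\nu$ satisfies $2\nu\le b+1$, and this bound is sharp for schemes with a real root greater than 1. If the cost has an end correction and its integrand has a positive definite Hessian at the final point, the error is $O(h^s)$ with $s=\min\{b,b+\frac32-\nu\}$. For odd $r$ and fully actuated problems, order $2r$ is attained. For linear time-invariant dynamics, a scheme with a root outside the circle converges for all forcing terms and uniformly convex costs if and only if Kalman's index satisfies $\nu\le b+1$.

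## 1. Introduction

We consider multistep approximations to the problem

$$\text{minimize }\Big\{\int_0^1L(t,w(t))\,dt:\ \dot x(t)=f(t,w(t)),\ x(0)=z\Big\}.\tag{1}$$

Here $w=(x,u)$ consists of the state $x\in R^n$ and the control $u\in R^m$, and $f$ and $L$ are infinitely differentiable.

Dahlquist [6] proved that a consistent multistep scheme converges for initial value problems exactly when it satisfies the *root condition*: the roots of its polynomial $\rho$ lie in the closed unit disc, and those on the circle are simple. This limits the order of an $r$-step scheme to $r+2$, although formulas of order $2r$ exist.

Convergence theories for (1) normally begin with a stable integrator. Hager [8] applied one multistep formula to both the dynamics and the cost. Under hypotheses on the discrete Hessian he obtained rates up to 3, and he observed that Milne's schemes fail. Discrete costates of multistep schemes were studied further in [13], [3] and [1]. For Runge–Kutta schemes see [9], and for zero-stable two-step Peer methods see [11].

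Hager also suggested, by analogy with finite elements, that discretizing a minimization problem can remove stability difficulties. Some instances are known. Betts, Biehn and Campbell [4] found Runge–Kutta discretizations of state constrained problems that converge although the integrator does not. Li, Liu and Xiao [12] used the leapfrog formula for the optimality system of a parabolic problem with distributed control. For differential equations alone, boundary value methods [5] reach order $2r$ by moving some starting conditions to the right endpoint.

This paper asks what replaces the root condition when all $r$ starting conditions stay at the left endpoint. The recurrence may then amplify errors geometrically, and only the control can prevent this. I know of no earlier convergence theorem for such schemes in nonlinear or underactuated control problems.

Let $H(t,w,p)=L(t,w)+p^Tf(t,w)$. Suppose that smooth functions $w^*$ and $p^*$ satisfy the necessary conditions

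$$\dot x=f,\quad x(0)=z,\qquad \dot p=-H_x,\quad p(1)=0,\qquad H_u=0.\tag{2}$$

Let $A(t)=f_x$, $B(t)=f_u$ and $M(t)=H_{ww}$, evaluated along $(w^*,p^*)$. We call $w^*$ a *regular solution* if $H_{uu}$ is positive definite along it and, for some $c>0$,

$$Q(W):=\int_0^1W^TMW\,dt\ge c\int_0^1|W|^2dt\tag{3}$$

whenever $W=(X,U)$, $U\in L^2$, $\dot X=AX+BU$ and $X(0)=0$. The problem is *fully actuated* if $B(0)$ has rank $n$.

The results depend on the number

$$\kappa(\xi)=\xi\rho'(\xi)/\sigma(\xi)$$

attached to a root $\xi$ of $\rho$. For a simple nonzero root it is the reciprocal of the classical growth parameter [10].

At a root on the unit circle, $\kappa$ must equal 1. Otherwise there is a regular solution near which oscillating controls lower the discrete cost by a fixed amount.

A root outside the circle produces a growing mode, which can be cancelled by changing a fixed number of controls near $t=0$. The required change is $O(h^{b+1-\nu})$, where $\nu$ is a controllability index defined in § 2. This power of $h$ corresponds to Seidman's law for the size of fast controls [14].

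Section 2 proves the error estimate and the equivalence theorem for nonlinear problems. Section 3 finds the exact threshold for linear time-invariant systems with convex costs. Section 4 shows that the stricter nonlinear threshold cannot in general be relaxed, and gives schemes of order $2r$. The high order estimates use accurate data at both endpoints, and the Appendix shows how these data can be computed.

## 2. Multistep schemes

Let $h=1/N$ with $N\ge2r$, let $t_k=kh$, and let $E$ be the shift $Ey_k=y_{k+1}$. Functions are identified with their grid values, and $\|e\|^2=h\sum_k|e_k|^2$. The letters $c,C>0$ and $\theta\in(0,1)$ denote constants independent of $h$.

The polynomials $\rho(\zeta)=\sum_{j=0}^r\alpha_j\zeta^j$ and $\sigma(\zeta)=\sum_{j=0}^r\beta_j\zeta^j$ are real and have no common root. We assume that $\alpha_r\ne0$, that $\sigma(1)=1$, and that the order is exactly $b\ge1$. Thus for smooth $x$,

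$$h^{-1}\rho(E)x-\sigma(E)\dot x=c_bh^bx^{(b+1)}+O(h^{b+1}),\qquad c_b\ne0.\tag{4}$$

The left side is bounded by $Ch^b\sup|x^{(b+1)}|$ whenever $x^{(b)}$ is Lipschitz continuous.

A root $\xi$ of $\rho$ is *exterior* if $|\xi|>1$, and its multiplicity is denoted by $\mu_\xi$. The monic factor of $\rho$ containing the exterior roots is $\rho_+$, of degree $r_+<r$.

For a sequence $w_k=(y_k,v_k)$, $0\le k\le N$, define

$$F_k(w)=\sum_{j=0}^{\min\{r,N-k\}}\big[h^{-1}\alpha_jy_{k+j}-\beta_jf(t_{k+j},w_{k+j})\big].$$

The sequence is *feasible* if it takes prescribed starting values for $k<r$ and $F_k(w)=0$ for $0\le k\le N-r$. The discrete problem is to minimize

$$J_h(w)=h\sum_{k=r}^NL(t_k,w_k)-h\sum_{k=N-r+1}^N\Lambda_k^TF_k(w)\tag{5}$$

over the feasible sequences. The given vectors $\Lambda_k$ provide an optional end correction, and $\Lambda=0$ is allowed. The constraints are those of [8], but the cost is summed differently. This change is essential here, since an exterior root would make the cost weights of [8] grow geometrically.

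The starting values are *exact* if $w_k=w^*(t_k)$ for $k<r$. More generally, we allow

$$v_k=\hat u(t_k),\qquad y_k=\hat x(t_k)+O(h^{b+1})\qquad(k<r).\tag{6}$$

Here $\hat w=(\hat x,\hat u)$ solves the state equation in (1) and may depend on $h$, with $\hat u\to u^*$ in $C^b[0,1]$ as $h\to0$.

An *$\varepsilon$-solution* is a minimizer of $J_h$ among the feasible sequences with $\max_k|w_k-w^*(t_k)|\le\varepsilon$.

For each exterior root $\xi$, put

$$B_0=B,\qquad B_{l+1}=AB_l-\kappa(\xi)\dot B_l.\tag{7}$$

The *index* $\nu$ is the least positive integer such that $[B_0(0),\dots,B_{\nu-1}(0)]$ has rank $n$ for every exterior root. If there is no such integer, $\nu=\infty$. With $\kappa=1$, (7) would be the controllability test of Silverman and Meadows [15].

Thus $\nu=1$ if there are no exterior roots or the problem is fully actuated. For a mechanical system $\ddot q=g(t,q,\dot q,u)$ with $g_u$ onto, $\nu\le2$ for every scheme. When $A$ and $B$ are constant and there is an exterior root, $\nu$ is Kalman's controllability index. We write

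$$s=\min\{b,\ b+\tfrac32-\nu\}$$

and use the following assumptions:

- **(A1)** $\kappa(\xi)=1$ for every root of $\rho$ with $|\xi|=1$.
- **(A2)** $2\nu\le b+1$.
- **(A3)** Either $L_{ww}(1,w^*(1))$ is positive definite or there are no exterior roots.

The analysis has four steps. We first construct a Lagrangian that is nearly stationary at $w^*$. Next we solve the recurrence with its growing modes running backward. This leads to a feasible sequence near $w^*$ and to a coercivity inequality. The map from discrete controls to discrete states, whose derivative may be exponentially large, is never estimated.

**Step 1. The Lagrangian.** Choose polynomials $\gamma,\delta$ of degree less than $r$ with $\gamma\rho+\delta\sigma=1$. Extend $p^*$ to $t<0$ by its Taylor polynomial of degree $b$, and set

$$\lambda^*=\delta(E^{-1})p^*-h\gamma(E^{-1})\dot p^*,\qquad \eta=h^{-1}\max_{N-r<k\le N}|\Lambda_k-\lambda_k^*|.\tag{8}$$

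We always assume that $\eta$ is bounded as $h\to0$. This holds for $\Lambda=0$, because $p^*(1)=0$.

By (4) with step $-h$, the sequence $\tau^p=h^{-1}\rho(E^{-1})p^*+\sigma(E^{-1})\dot p^*$ is $O(h^b)$. The identity $\gamma\rho+\delta\sigma=1$ gives

$$\sigma(E^{-1})\lambda^*=p^*-h\gamma(E^{-1})\tau^p,\qquad -h^{-1}\rho(E^{-1})\lambda^*=\dot p^*-\delta(E^{-1})\tau^p.\tag{9}$$

Let $\lambda_k=\lambda_k^*$ for $k\le N-r$ and $\lambda_k=\Lambda_k$ for $k>N-r$. Put $P=\sigma(E^{-1})\lambda$ and $D=-h^{-1}\rho(E^{-1})\lambda$. On feasible sequences, $J_h$ agrees with

$$\mathcal L(w)=h\sum_{k=r}^NL(t_k,w_k)-h\sum_{k=0}^N\lambda_k^TF_k(w)=\text{const}+h\sum_{k=r}^N\big[H(t_k,w_k,P_k)+D_k^Ty_k\big].$$

Its gradient in the inner product belonging to $\|\cdot\|$ is $\nabla\mathcal L(w)_k=H_w(t_k,w_k,P_k)+(D_k,0)$, for $r\le k\le N$. From (2) and (9),

$$\|\nabla\mathcal L(w^*)\|\le C(h^b+h^{1/2}\eta),\qquad \max_k|P_k-p^*(t_k)|\le Ch.\tag{10}$$

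**Step 2. A two-sided solution operator.** Assume (A1). The roots on the unit circle are then simple. In an annulus just outside that circle, expand

$$\sigma/\rho=\sum_{j\in Z}\omega_j\zeta^{-j},\qquad 1/\rho=\sum_{j\in Z}\omega_j'\zeta^{-j}.$$

Partial fractions and (A1) give

$$\omega_j=\sum_{|\xi|=1}\xi^j+O(\theta^j)\quad(j\ge0),\qquad \omega_{-j}=\sum_{|\xi|>1}\xi^{-j}q_\xi(j)\quad(j\ge1).\tag{11}$$

The sums run over distinct roots of $\rho$. The polynomial $q_\xi$ has degree exactly $\mu_\xi-1$, and $q_\xi=-1/\kappa(\xi)$ if $\xi$ is simple. Both $\omega$ and $\omega'$ are bounded and decay geometrically as $j\to-\infty$.

For finitely supported $g$, define $(\Omega g)_k=\sum_j\omega_{k-j}g_j$, and define $\Omega'$ in the same way from $\omega'$. Then

$$\rho(E)\Omega g=\sigma(E)g,\qquad \rho(E)\Omega'g=g.$$

We also need a fact about the homogeneous recurrence. Suppose that $\psi_k$, defined for $k\le k_0$, solves $\rho(E)\psi=0$ and tends to zero as $k\to-\infty$. Then

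$$\rho_+(E)\psi=0,\qquad |\psi_k|\le C\theta^{k_0-k}\max_{k_0-r<j\le k_0}|\psi_j|.\tag{12}$$

Indeed, $\rho_+(E)\psi$ solves the recurrence of $\rho/\rho_+$, which satisfies the root condition. It is therefore bounded by a constant times its values arbitrarily far in the past, so it vanishes. The estimate follows by running the recurrence of $\rho_+$ backward. In particular, $\psi=0$ if $r_+=0$, or if $\psi$ vanishes at $r_+$ consecutive indices.

**Step 3. A feasible sequence near $w^*$.**

LEMMA 2.1. *Assume* (A1), (A2) *and* (6). *For small $h$ there is a feasible sequence $\tilde w$ with $\|\tilde w-\hat w\|\le Ch^s$ and $\max_k|\tilde w_k-w^*(t_k)|\to0$.*

*Proof.* Alter $f$ away from the graph of $w^*$ so that its derivatives are bounded. The sequence constructed below stays where $f$ is unaltered.

Let $\bar w$ equal the starting values for $k<r$, and equal $\hat w$ for $k\ge r$. Put $\tau_k=F_k(\bar w)$ for $0\le k\le N-r$, and $\tau_k=0$ otherwise. Then $\tau=O(h^b)$.

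We seek $\tilde w=\bar w+(Y,V)$, with $V$ supported in the fixed set $\mathcal K=\{r,\dots,r+\nu r_+-1\}$. Let

$$g_k=f(t_k,\bar w_k+(Y_k,V_k))-f(t_k,\bar w_k)\quad(r\le k\le N),$$

with $g_k=0$ otherwise, and consider

$$Y_k=h(\Omega g)_k-h(\Omega'\tau)_k\qquad(k\le N).\tag{13}$$

For given $V$, the equations with $r\le k\le N$ form a closed system. In the norm $\max e^{-Kt_k}|Y_k|$, its right side has Lipschitz constant at most $C/K+Ch$ once $h$ is small. For large fixed $K$ it therefore has a unique solution, which is smooth in $V$ and satisfies

$$\max_{k\ge r}|Y_k|\le C(h^b+h|V|).\tag{14}$$

Since $\mathcal K$ is fixed, differentiating the system shows that the first two derivatives of $Y$ with respect to $V$ are $O(h)$.

Equation (13) now defines $Y_k$ for $k<r$ as well. Put

$$\Phi(V)=h^{-1}(Y_0,\dots,Y_{r_+-1}).$$

We have $\rho(E)Y_k=0$ for $k<0$, and $Y_k\to0$ as $k\to-\infty$. If $\Phi(V)=0$, then (12) gives $Y_k=0$ for all $k<r$, and (13) shows that $\tilde w$ is feasible. When $r_+=0$ there is no condition to meet, and (14) completes the proof.

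Let $r_+>0$. The decay of $\omega$ and $\omega'$ at $-\infty$ gives $\Phi(0)=O(h^b)$ and $\Phi''=O(1)$. We shall prove that

$$|\Phi'(0)^T\chi|\ge ch^{\nu-1}|\chi|\qquad\text{for all }\chi=(\chi_0,\dots,\chi_{r_+-1}).\tag{15}$$

Granting this, $\Phi'(0)$ has a right inverse $R$ of norm $O(h^{1-\nu})$. On the ball of radius $2|\Phi(0)|$, the map $\upsilon\mapsto\upsilon-\Phi(R\upsilon)$ has Lipschitz constant $O(h^{b+2-2\nu})$, which is $O(h)$ by (A2). It maps the ball into itself, and its fixed point gives a zero $V=O(h^{b+1-\nu})$ of $\Phi$. The lemma then follows from (14), because $\|V\|\le Ch^{1/2}|V|$.

It remains to prove (15). In this argument $A$ and $B$ are evaluated along $\hat w$, and $A_{[i]},B_{[i]}$ are their Taylor coefficients at $t=0$. By (14), the Jacobians occurring in $\Phi'(0)$ differ from $A$ and $B$ by $O(h^b)$. Also $b\ge\nu$ by (A2). Transposing the linearization of (13), we obtain for $j\in\mathcal K$

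$$(\Phi'(0)^T\chi)_j=B(t_j)^TG_j+O(h^\nu|\chi|),$$

where

$$G_j=\varphi_j+h\sum_{i=r}^N\omega_{i-j}A(t_i)^TG_i,\qquad \varphi_j=\sum_{k=0}^{r_+-1}\omega_{k-j}\chi_k\qquad(r\le j\le N).\tag{16}$$

The weight $e^{Kt_j}$ shows, as above, that (16) is uniformly stable in the maximum norm.

Let $\mathcal S_l$ be the space of vector sequences on $j\ge r$ spanned by the monomials $\xi^{-j}j^d$, with $\xi$ exterior and $0\le d<(l+1)\mu_\xi$. The *$\xi$-part* of such a sequence is the polynomial multiplying $\xi^{-j}$. Let $\Pi_l$ select the coefficients with $l\mu_\xi\le d<(l+1)\mu_\xi$.

By (11), $\varphi\in\mathcal S_0$, and its $\xi$-part is $\sum_k\chi_k\xi^kq_\xi(j-k)$. This vanishes only if $\sum_k\chi_k\zeta^k$ has a zero of order $\mu_\xi$ at $\xi$. That polynomial has degree less than $r_+$, so $\varphi\ne0$ whenever $\chi\ne0$.

Define $(T\psi)_j=\sum_{i\ge r}\omega_{i-j}\psi_i$. We claim that

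$$T(\xi^{-j}j^d)=\xi^{-j}\big(c_{\xi,d}\,j^{d+\mu_\xi}+\text{lower powers}\big)+\text{an element of }\mathcal S_0,\tag{17}$$

where $c_{\xi,d}\ne0$, and $c_{\xi,d}=-1/((d+1)\kappa(\xi))$ if $\xi$ is simple. The terms with $i\ge j$ contribute $\xi^{-j}$ times a polynomial of degree at most $d$. For $i<j$, insert (11). The root $\xi$ contributes $\xi^{-j}\sum_{r\le i<j}q_\xi(j-i)i^d$, which supplies the leading term. Each other exterior root contributes an element of $\mathcal S_0$ and a $\xi$-part of degree at most $d$. This proves (17).

Now set

$$G^0=\varphi,\qquad G^l=T\sum_{i<l}j^iA_{[i]}^TG^{l-1-i},\qquad Z^l=\sum_{i\le l}j^iB_{[i]}^TG^{l-i}\qquad(l<\nu).$$

By (17), $G^l$ and $Z^l$ belong to $\mathcal S_l$. These sequences decay geometrically, so Taylor's formula shows that $\sum_{l<\nu}h^lG^l$ satisfies (16) with a uniform error $O(h^\nu|\chi|)$. Consequently

$$(\Phi'(0)^T\chi)_j=Z_j+O(h^\nu|\chi|)\quad(j\in\mathcal K),\qquad Z=\sum_{l<\nu}h^lZ^l.\tag{18}$$

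Next we show that

$$\max_{l<\nu}|\Pi_lZ^l|\ge c|\chi|.\tag{19}$$

The Taylor coefficients converge to those along $w^*$. Hence it suffices to take $\hat w=w^*$ and $\chi\ne0$, and to show that the left side is nonzero.

Choose $\xi$ for which the $\xi$-part of $\varphi$ is nonzero. Let its degree be $d<\mu=\mu_\xi$ and its leading coefficient be $a_0$. By (17) and induction, the $\xi$-part of $G^l$ has degree at most $d+l\mu$. Let $a_l$ and $z_l$ be the coefficients of $\xi^{-j}j^{d+l\mu}$ in $G^l$ and $Z^l$. Note that $z_l$ is selected by $\Pi_l$. There are two cases.

If $\mu\ge2$, only the terms with $i=0$ reach this degree. Thus $z_l$ is a nonzero multiple of $B(0)^T(A(0)^T)^la_0$. This vector equals $B_l(0)^Ta_0$, because $\kappa(\xi)=0$.

If $\mu=1$, then $\kappa\,l\,a_l=-\sum_{i<l}A_{[i]}^Ta_{l-1-i}$. Thus the $a_l$ are the Taylor coefficients of the solution of $\kappa\dot\pi=-A^T\pi$, $\pi(0)=a_0$, and the $z_l$ are those of $B^T\pi$. By (7), the derivative of $B_l^T\pi$ is $-\kappa^{-1}B_{l+1}^T\pi$. Therefore $z_l=(-\kappa)^{-l}B_l(0)^Ta_0/l!$.

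In either case the definition of $\nu$ implies that $z_l\ne0$ for some $l<\nu$. This proves (19).

Finally, $\Pi_lZ=h^l(\Pi_lZ^l+O(h|\chi|))$, so $Z$ has a coefficient of size at least $ch^{\nu-1}|\chi|$. The elements of $\mathcal S_{\nu-1}$ solve a fixed recurrence of order $\nu r_+$, so they are determined by their values on $\mathcal K$. Hence $\max_{\mathcal K}|Z_j|\ge ch^{\nu-1}|\chi|$, and (18) gives (15). □

**Step 4. The Hessian.** For $e=(Y,V)$ with $e_k=0$ for $k<r$, put

$$Q_h(e)=h\sum_ke_k^TM(t_k)e_k,\qquad g_k=A(t_k)Y_k+B(t_k)V_k.$$

Let $S_k=h^{-1}\rho(E)Y_k-\sigma(E)g_k$, $0\le k\le N-r$, be the residual in the linearized scheme.

LEMMA 2.2. *Let $w^*$ be regular and assume* (A1). *For small $h$ and all such $e$,*

$$c\|e\|^2\le Q_h(e)+C\|S\|^2+Ch\sum_{k>N-r}|Y_k|^2.\tag{20}$$

*Under* (A3), *the last term can be omitted.*

*Proof.* Suppose that either assertion fails. Then there is a sequence $h\to0$ with $\|e\|=1$, $\|S\|\to0$ and $\limsup Q_h(e)\le0$. If the last term is present, it also tends to zero.

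Extend $e$, $g$ and $S$ by zero. The sequence $\psi=Y-h\Omega g-h\Omega'S$ satisfies (12) with $k_0=N$. By (11) and the Schwarz inequality, uniformly in $k$,

$$Y_k=\sum_{|\xi|=1}\xi^kX^h_\xi(t_k)+\psi_k+o(1),\qquad X_\xi^h(t_k)=h\sum_{j\le k}\xi^{-j}g_j.\tag{21}$$

The piecewise linear interpolants of the $X^h_\xi$ are bounded in $H^1$. Regard other sequences as step functions on the intervals $(t_{k-1},t_k]$. After passing to a subsequence, $X_\xi^h\to X_\xi$ uniformly and $\xi^{-k}V_k\rightharpoonup U_\xi$ in $L^2$.

By (21), $\|\psi\|$ is bounded, so (12) gives $|\psi_k|\le Ch^{-1/2}\theta^{N-k}$. Thus $\psi\to0$ in $L^1$, and uniformly away from $t=1$. For distinct roots $\xi,\xi'$ on the circle, $(\xi'/\xi)^k$ tends weakly to zero. It follows that $\xi^{-k}Y_k\rightharpoonup X_\xi$, and therefore

$$\dot X_\xi=AX_\xi+BU_\xi,\qquad X_\xi(0)=0.$$

This is the purpose of (A1): every oscillating component obeys the true linearized equation. Hence (3), extended as a Hermitian form, applies to $W_\xi=(X_\xi,U_\xi)$.

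Let $W_{\xi,k}$ be the mean of $W_\xi$ on $(t_{k-1},t_k]$, and put $e'_k=e_k-\sum_{|\xi|=1}\xi^kW_{\xi,k}$. This sequence is real, and $\xi^{-k}e_k'\rightharpoonup0$ for each root on the circle. The cross terms therefore vanish in the limit:

$$Q_h(e)=\sum_\xi Q(W_\xi)+Q_h(e')+o(1),\qquad 1=\sum_\xi\|W_\xi\|_{L^2}^2+\|e'\|^2+o(1).$$

A contradiction follows once we show that $Q_h(e')\ge c\|e'\|^2-o(1)$.

The state component of $e'$ is $\psi+o(1)$. If $\|\psi\|\to0$, the inequality follows from the positivity of $H_{uu}$. This covers the case without exterior roots, where $\psi=0$. It also covers the case where the last term of (20) tends to zero, by (12) and the uniform boundedness of $Y-\psi$.

In the remaining case, $M(1)=L_{ww}(1,w^*(1))$ is positive definite. Use the positivity of $M$ on a fixed interval ending at $t=1$. Outside that interval $\psi\to0$ uniformly, and the positivity of $H_{uu}$ again suffices. □

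These steps combine to give the error estimate.

THEOREM 2.1. *Let $w^*$ be regular. Assume* (A1), (A2) *and* (6), *and let $\eta$ be bounded. For each sufficiently small $\varepsilon>0$, $\varepsilon$-solutions exist when $h$ is small, and each of them satisfies*

$$\|w^h-w^*\|\le C(\|\hat w-w^*\|+h^{1/2}).\tag{22}$$

*If* (A3) *also holds, then*

$$\|w^h-w^*\|\le C(\|\hat w-w^*\|+h^s+h^{1/2}\eta).\tag{23}$$

*In particular, with* (A3), *exact starting values and $\eta=0$, the error is $O(h^s)$ in $\|\cdot\|$ and $O(h^{s-1/2})$ in the maximum norm. In that case $w^h$ is a local minimizer of the unrestricted discrete problem.*

*Proof.* Lemma 2.1 and compactness give existence. Put $e=w^h-\tilde w$. Both sequences are feasible and lie within $\varepsilon$ of $w^*$. Hence $e_k=0$ for $k<r$, and $\|S\|\le C\varepsilon\|e\|$.

Let $\mathcal R=\|\tilde w-w^*\|+h^b+h^{1/2}\eta$. Taylor's formula and (10) give

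$$0\ge\mathcal L(w^h)-\mathcal L(\tilde w)\ge-C\mathcal R\|e\|+\tfrac12Q_h(e)-C(\varepsilon+h)\|e\|^2.$$

For small $\varepsilon$ and $h$, Lemma 2.2 yields $c\|e\|^2\le C\mathcal R\|e\|+Ch\varepsilon^2$, and the last term is absent under (A3). Now (22) and (23) follow from Lemma 2.1, since $s\ge1$.

For the final assertion, use $\max_k|e_k|\le h^{-1/2}\|e\|$. The maximum error tends to zero, so the restriction by $\varepsilon$ is inactive. □

We say that a scheme *converges* to $w^*$ if, with exact starting values and $\Lambda=0$, the following holds for every sufficiently small $\varepsilon$: $\varepsilon$-solutions exist for small $h$, and $\|w^h-w^*\|\to0$ for every choice of them.

THEOREM 2.2. *For a scheme satisfying the standing assumptions of this section, the following are equivalent:*

(a) *$\xi\rho'(\xi)=\sigma(\xi)$ at every root of $\rho$ on the unit circle.*

(b) *The scheme converges to every regular solution with $2\nu\le b+1$.*

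(c) *The scheme converges to every regular solution of a fully actuated problem.*

*Proof.* Estimate (22) shows that (a) implies (b). Since $b\ge1$, (b) implies (c).

Suppose that a root $\xi$ on the unit circle has $\kappa=\kappa(\xi)\ne1$. Then $\xi\ne1$ by consistency. For real $g\in C_c^\infty(0,1)$, consider the scalar problem

$$\dot x=u,\quad x(0)=0,\qquad L=u^2+x^2+\dot gx^2+2gxu.$$

The last two terms are the derivative of $gx^2$ and integrate to zero. Thus $w^*=0$ is a regular solution for every $g$, with $p^*=0$.

For $\Theta\in C_c^\infty(0,1)$, put

$$\phi_k=\operatorname{Re}\big(\xi^k\Theta(t_k)/\sigma(\xi)\big),\qquad y=\sigma(E)\phi,\qquad v=h^{-1}\rho(E)\phi.$$

This sequence is feasible for small $h$, and

$$y_k=\operatorname{Re}(\xi^k\Theta(t_k))+O(h),\qquad v_k=\operatorname{Re}(\xi^k\kappa\dot\Theta(t_k))+O(h).$$

If $\operatorname{Re}\kappa\ne1$, take $\Theta$ real and nonzero. This includes the case $\xi=-1$. Otherwise take $e^{it}$ times such a function. In both cases $g_1=\operatorname{Re}((\kappa-1)\bar\Theta\dot\Theta)$ is not identically zero.

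Averaging the oscillations and integrating by parts, we find that $J_h(y,v)$ tends to a positive multiple of

$$\int_0^1\big(|\kappa\dot\Theta|^2+|\Theta|^2+2gg_1\big)\,dt.$$

This is negative when $g$ is a large negative multiple of $g_1$. After scaling $(y,v)$, we see that every $\varepsilon$-solution has $J_h(w^h)\le-c\varepsilon^2$. Since $|J_h(w)|\le C\|w\|^2$, it follows that $\|w^h\|\ge c\varepsilon$. Hence (c) fails. □

## 3. Linear system dynamics

In this section the starting values are exact, and

$$f=Ax+Bu+g_0(t),\qquad c_0I\le L_{ww}\le C_0I\ \text{ everywhere},\tag{24}$$

with $A$ and $B$ constant and $c_0>0$. Problem (1) then has a unique solution, which is smooth and regular. For small $h$ the feasible set is a nonempty affine space, and $J_h$ has a unique global minimizer $w^h$ on it.

Here $\nu$ denotes Kalman's index for every scheme. It is the least $\nu$ for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$, and it is infinite for an uncontrollable pair. Neither (A1) nor (A2) is assumed.

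THEOREM 3.1. *Assume* (24).

(i) *If $\nu<\infty$, then $\|w^h-w^*\|\le C(h^s+h^{1/2}\eta)$, wherever the roots of $\rho$ lie.*

(ii) *Suppose that there is an exterior root, and that $x^{*(b+1)}(0)$ is not in the range of $[B,\dots,A^{j-1}B]$ for some $j\ge1$. Then, for small $h$, every feasible sequence satisfies*

$$\max_k|w_k-w^*(t_k)|\ge ch^{b-j},\qquad \|w-w^*\|\ge ch^{b+1/2-j}.$$

(iii) *Suppose that there is an exterior root, fix $A$ and $B$, and let $\Lambda=0$. Then $\|w^h-w^*\|\to0$ for all $z$, $g_0$ and $L$ as in* (24) *if and only if $\nu\le b+1$.*

Taking $j=\nu-1$ in (ii) shows that the exponent $s$ in (i) is exact when there is an exterior root and $2\le\nu<\infty$, unless $x^{*(b+1)}(0)$ lies in a proper subspace.

*Proof.* (i) The Hessian of $\mathcal L$ is $L_{ww}$. Hence every feasible $\tilde w$ satisfies

$$\|w^h-w^*\|\le C\big(\|\tilde w-w^*\|+\|\nabla\mathcal L(w^*)\|\big),\tag{25}$$

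with $C$ depending only on $c_0$ and $C_0$. By (10), it suffices to find a feasible $\tilde w$ with error $O(h^s)$. We use a right inverse with a finite stencil, a discrete form of the algebraic solution of underdetermined equations in [7].

The operators $\tilde\rho=E^{-r}\rho(E)$ and $\tilde\sigma=E^{-r}\sigma(E)$ are relatively prime polynomials in $E^{-1}$. Put $\mathcal D=h^{-1}\tilde\rho I-\tilde\sigma A$. Call a matrix polynomial *attainable* if it equals $\mathcal DR_1-\tilde\sigma BR_2$, where $R_1,R_2$ are matrix polynomials in $E^{-1}$ of bounded degree with coefficients $O(h^{1-\nu})$.

Factoring a difference of powers gives

$$(h^{-1}\tilde\rho)^lI-(\tilde\sigma A)^l=\mathcal D\mathcal D_l,\qquad \mathcal D_l=O(h^{1-l}).$$

Choose matrices $K_l$ with $I=\sum_{l<\nu}A^lBK_l$. Then

$$\tilde\sigma^\nu I=\sum_{l<\nu}\tilde\sigma^{\nu-l}\big[(h^{-1}\tilde\rho)^lI-\mathcal D\mathcal D_l\big]BK_l,\qquad \tilde\rho^\nu I=h^\nu\mathcal D\mathcal D_\nu+\tilde\sigma^\nu(hA)^\nu.$$

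Both are attainable. Since $\tilde\rho^\nu$ and $\tilde\sigma^\nu$ are relatively prime, $I$ is attainable as well. Thus, for any $g$ vanishing for $k<r$, the equation

$$h^{-1}\tilde\rho Y-\tilde\sigma(AY+BV)=g\tag{26}$$

has a solution vanishing for $k<r$, with $\|(Y,V)\|\le Ch^{1-\nu}\|g\|$.

Next we reduce the truncation error. The residual $F_k(w^*)$, $k\le N-r$, has an expansion in powers of $h$ with smooth coefficients. A leading term $h^l\phi(t_k)$ is removed by adding $h^lx_l$ to the state, where $\dot x_l=Ax_l-\phi$ and $x_l(0)=0$. Do this successively for $l=b,\dots,b+\nu-2$. Then restore the exact starting values, which is a change of size $O(h^{b+1})$.

The resulting sequence $\bar w=w^*+O(h^b)$ has residual $O(h^b)$ for $k<r$, and $O(h^{b+\nu-1})$ for $r\le k\le N-r$. Solve (26) with $g_k=-F_{k-r}(\bar w)$, $r\le k\le N$. Then $\tilde w=\bar w+(Y,V)$ is feasible, and its error is $O(h^b+h^{b+3/2-\nu})$.

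(ii) Let $e=(Y,V)=w-w^*$ and $g_k=f(t_k,w_k)-f(t_k,w^*(t_k))$, and let $\tau_k=F_k(w^*)$ for $0\le k\le N-r$. Bold letters denote finite generating functions, such as $\mathbf Y(\zeta)=\sum_kY_k\zeta^{-k}$.

Let $\xi$ be an exterior root. Take a circle $\Gamma$ about $\xi$ whose closed disc contains no other root and lies in the region $|\zeta|^2>|\xi|$. Since $e_k=0$ for $k<r$, summing the scheme gives, on $\Gamma$,

$$\rho\mathbf Y=h\sigma\mathbf g-h\boldsymbol\tau+O\big(\theta^N\max_k(|Y_k|+|g_k|)\big).\tag{27}$$

The remainder comes from the last $r$ indices. This relation does not use the linearity of $f$.

Choose $a$ with $a^TA^lB=0$ for $l<j$ and $a^Tx^{*(b+1)}(0)\ne0$. On $\Gamma$ we have $\Delta:=h\sigma/\rho=O(h)$, so $a^T(I-\Delta A)^{-1}\Delta B=O(h^{j+1})$. Inserting $g=AY+BV$ in (27) yields

$$a^T\mathbf Y=-h\,a^T\boldsymbol\tau/\rho+O\big(h^{b+2}+h^{j+1}\max_k|e_k|\big).$$

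Multiply by $(\zeta-\xi)^{\mu_\xi-1}$ and integrate over $\Gamma$. The left side is analytic inside $\Gamma$ and contributes nothing. Therefore

$$|a^T\boldsymbol\tau(\xi)|\le C\big(h^{b+1}+h^j\max_k|e_k|\big).$$

By (4),

$$\boldsymbol\tau(\xi)=c_bh^b\frac{\xi}{\xi-1}\,x^{*(b+1)}(0)+O(h^{b+1}).$$

This proves the first bound. The second follows from $\|e\|\ge h^{1/2}\max_k|e_k|$.

(iii) If $\nu\le b+1$, part (i) gives the error $O(h^{1/2})$. Otherwise choose a smooth $x^*$ for which $x^{*(b+1)}(0)$ lies outside the range of $[B,\dots,A^bB]$. Take $u^*=0$, $z=x^*(0)$, $g_0=\dot x^*-Ax^*$ and $L=|w-w^*(t)|^2$. By (ii) with $j=b+1$, the error is at least $ch^{-1/2}$. □

When $B=I$, the step size need not be small relative to $A$, even for an explicit scheme.

COROLLARY 3.2. *Assume* (24), *with $B=I$ and $\eta=0$. For every $N\ge2r$, the minimizer $w^h$ exists and*

$$\|w^h-w^*\|\le Ch^b\max_{[0,1]}\big(|x^{*(b+1)}|+h|Ax^{*(b+1)}|+|p^{*(b+1)}|+h|A^Tp^{*(b+1)}|\big),$$

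*where $C$ depends only on the scheme, $c_0$ and $C_0$.*

*Proof.* Choose polynomials in $E^{-1}$ with $\tilde\gamma\tilde\rho+\tilde\delta\tilde\sigma=1$. Then $Y=h\tilde\gamma g$, $V=-\tilde\delta g-AY$ solves (26). With $g_k=-F_{k-r}(w^*)$, this gives a feasible sequence whose error is bounded by the first two terms.

The components of $\nabla\mathcal L(w^*)$ are $A^T(P-p^*)+D-\dot p^*$ and $P-p^*$. By (9), they are bounded by the last two terms. Now apply (25). □

## 4. Examples and discussion of results

**The threshold for nonlinear problems.** Theorem 3.1 allows $\nu\le b+1$, whereas Theorem 2.1 requires $2\nu\le b+1$. The difference is real. The next example uses a quadratic drift of one sign, a familiar obstruction to local controllability [2].

THEOREM 4.1. *Suppose that $\rho$ has a real root $\xi>1$, and let $\nu$ be an integer with $2\nu>b+1$. There is a problem with polynomial data and a regular solution of index $\nu$ that has the following property. For every $\varepsilon>0$ and all sufficiently small $h$, no feasible sequence with exact starting values stays within $\varepsilon$ of $w^*$.*

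*Proof.* Note that $\nu\ge2$. Take $n=\nu$, $z=0$ and

$$\dot x_1=u,\qquad \dot x_l=x_{l-1}\quad(1<l<\nu),\qquad \dot x_\nu=x_{\nu-1}+u^2+Kt^b.$$

Let $w^*$ be the trajectory with $u^*=0$, and let $L=|w-w^*(t)|^2$. Then $w^*$ is regular, with $p^*=0$. Its linearization is a chain of $\nu$ integrators, so its index is $\nu$. Only the last component of the truncation error is nonzero, and it equals $c_b\,b!\,Kh^b$.

Suppose that a feasible sequence stays within $\varepsilon$ of $w^*$, and put $\mathbf S(\zeta)=\sum_kV_k^2\zeta^{-k}$. Solving (27) component by component gives, on $\Gamma$,

$$\mathbf Y_\nu=\Delta^\nu\mathbf V+h(\sigma\mathbf S-\boldsymbol\tau_\nu)/\rho+O(\theta^N).$$

Since $\xi>1$, we may write $\mathbf S(\xi)=q^2$ with $q\ge0$. The Schwarz inequality and $|\zeta|^2>\xi$ give $|\mathbf V|\le Cq$ on $\Gamma$.

Choose the sign of $K$ so that $c_bK/\sigma(\xi)<0$. The contour integration used in Theorem 3.1 now gives

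$$q^2+c|K|h^b\le Ch^{\nu-1}q+O(\theta^N/h)\le q^2+\tfrac14C^2h^{2\nu-2}+O(\theta^N/h),$$

with $c$ and $C$ independent of $K$ and $\varepsilon$. Since $b\le2\nu-2$, this is impossible for large fixed $|K|$ and small $h$. □

**Schemes of order $2r$.** Let $c_i$ and $d_i$ be the nodes and weights of the $r$-point Gauss rule on $[0,1]$. The classical scheme of maximal order is given by

$$\sigma(\zeta)=\prod_{i=1}^r\big(1+c_i(\zeta-1)\big),\qquad \frac{\rho(\zeta)}{\sigma(\zeta)}=\sum_{i=1}^r\frac{d_i(\zeta-1)}{1+c_i(\zeta-1)}.$$

The quotient has $r$ distinct poles and is nonzero at infinity. Hence $\rho$ has degree $r$ and is prime to $\sigma$. Expansion in powers of $\zeta-1$ shows that the quotient agrees with $\log\zeta$ exactly through degree $2r$, so $b=2r$.

At the point $\zeta=(1+iy)/(1-iy)$ of the unit circle, the symmetry of the Gauss rule gives

$$\frac{\rho(\zeta)}{\sigma(\zeta)}=2iy\sum_{j=1}^r\frac{d_j}{1+(2c_j-1)^2y^2},$$

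which vanishes only for $y=0$. If $r$ is odd, then $\sigma(-1)=0$ and hence $\rho(-1)\ne0$. Thus 1 is the only root on the unit circle, and (A1) holds.

With (A3), exact starting values and $\eta=0$, Theorem 2.1 therefore gives order $2r$ for fully actuated nonlinear problems. For odd $r\ge3$ it gives order $2r-\frac12$ for the mechanical systems of § 2. Under the root condition, the order for odd $r$ is at most $r+1$.

**Comparison of schemes.** Table 1 lists four schemes, with coefficients given up to a common factor.

TABLE 1

| Scheme | $\alpha_r,\dots,\alpha_0$ | $\beta_r,\dots,\beta_0$ | $b$ | Roots other than 1 | Root condition | (A1) |
|---|---|---|---|---|---|---|
| Adams–Moulton | $24,-24,0,0$ | $9,19,-5,1$ | 4 | $0,0$ | yes | yes |
| Milne | $3,0,-3$ | $1,4,1$ | 4 | $-1$ | yes | no |
| Explicit two-step | $1,4,-5$ | $0,4,2$ | 3 | $-5$ | no | yes |
| Maximal order, $r=3$ | $11,27,-27,-11$ | $3,27,27,3$ | 6 | $(-19\pm4\sqrt{15})/11$ | no | yes |

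The explicit two-step formula is the standard example of a divergent integrator. Apply it under (24), with $\eta=0$, to a chain of $\nu$ integrators. Theorem 3.1 gives the rates $3,\frac52,\frac32,\frac12$ for $\nu=1,2,3,4$. For $\nu=5$ the error is unbounded whenever $x_5^{*(4)}(0)\ne0$.

Milne's scheme has $\kappa(-1)=-3$, so it fails for some regular solutions. The two test problems of [8], however, satisfy (24) with $\nu=1$. For them, the cost (5) with $\eta=0$ makes Milne's scheme fourth order accurate.

The nonlinear results are local. Without the end correction, the restriction by $\varepsilon$ may be active at some grid points, although for exact starting values (22) bounds their number independently of $h$. The results also concern the discrete minimizers rather than a method for finding them. With an exterior root the states should be kept as unknowns, since forward integration remains unstable.

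## Appendix. Computation of the end data

Exact starting values and the vectors $\lambda_k^*$ depend on the unknown solution. Hager [8] proposed extrapolating interior values to improve the control near an endpoint. Repeating a similar extrapolation supplies all the end data needed here. No attempt is made to keep the number of repetitions small.

PROPOSITION A.1. *Let $w^*$ be regular and assume* (A1)–(A3). *The error $O(h^s)$ in $\|\cdot\|$ is reached by taking $\varepsilon$-solutions of a sequence of discrete problems whose length is independent of $h$. The first uses the backward Euler scheme with $\Lambda=0$. The others use the given scheme, with end data computed from $f$, $L$, $z$ and the preceding solution.*

*Proof.* The backward Euler scheme needs only $y_0=z$, since $v_0$ does not enter it. By (22), its error is $O(h^{1/2})$.

Suppose that a sequence $w$ with $\|w-w^*\|=O(h^a)$ is known, where $\frac12\le a\le s$. Let $\ell=h^{1/(4b+2)}$. On each of $[0,\ell]$ and $[1-\ell,1]$, fit a polynomial $\check w=(\check x,\check u)$ of degree $b(4b+2)$ to $w$ by least squares.

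The Taylor polynomial of $w^*$ of that degree has error $O(\ell h^b)$ on these intervals. Since $\ell/h\to\infty$, scaling and the equivalence of norms on polynomials give

$$|(\check w-w^*)^{(j)}|\le C\ell^{-j-1/2}h^a\qquad(0\le j\le b).\tag{28}$$

Compute starting values by a one-step scheme of order $b$ with the control $\check u$. They have the form (6) with

$$\hat u=u^*+\phi(t/\ell^2)(\check u-u^*),$$

where $\phi$ is smooth, equals 1 near 0, and vanishes on $[1,\infty)$. The function $\hat u$ is used only in the analysis. By (28),

$$\|\hat u-u^*\|_{C^b}\le C\ell^{-2b-1/2}h^{1/2}=C\ell^{1/2}\to0,\qquad \|\hat w-w^*\|\le C\ell^{1/2}h^a.$$

Next, integrate $\dot p=-H_x(t,\check w,p)$, $p(1)=0$, over the last $2r$ steps by the same one-step scheme. Define $\Lambda$ by inserting the resulting $p$ and $-H_x$ for $p^*$ and $\dot p^*$ in (8). By (28), $\eta\le C\ell^{-1/2}h^a$. Thus $\eta$ is bounded, and $h^{1/2}\eta\le C\ell^{1/2}h^a$.

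By (23), the next solution has error $O(h^s+h^{a+1/(8b+4)})$. At most $b(8b+4)$ repetitions therefore suffice. □
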